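# THE PRICE OF NEVER FORGETTING IN CONTINUAL LEARNING: AN EXACT HIGH-DIMENSIONAL THEORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a single classifier keep learning new tasks without ever losing accuracy on old ones? We answer this question for linear classifiers on $T=\alpha d$ random Gaussian mixture tasks in dimension $d$, allowing unlimited memory and computation. These tasks can be solved jointly with a constant margin for every $\alpha<2$. We prove that never forgetting halves this capacity. For $\alpha<1$, the optimal margin converges to a limit that stays bounded away from zero as $\alpha\uparrow1$. For $1<\alpha<2$, it collapses to $\exp(-(I(\alpha)+o(1))\sqrt d)$, and we identify $I(\alpha)$. The main tool is a causal counterpart of the Gardner formula, which gives the exact cost of the best sequential learner for convex objectives on the history of the margins. Finally, for a broad class of task distributions, any learner that has seen $\beta d$ tasks with $\beta>1$ obeys *plasticity* $\lesssim$ *forgetting*$^{1/3}$. The exponent is optimal.

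## 1 INTRODUCTION

**Continual learning with a shared classifier.** A continual learner meets its tasks one after another. Ideally it learns each new task (*plasticity*) and lets no earlier task get worse (*stability*). Yang et al. (2023) proved that supervised PCA (SPCA) with optimized labels does not forget when each test task has its own label vector. This requires the task identity at test time. For a classifier shared by all tasks, they minimize a weighted sum of errors and observe no forgetting in experiments, but give no guarantee.

**The challenge.** Forgetting is usually attributed to limited memory, imperfect optimization, or conflict between tasks. Suppose that all three are absent: the learner stores everything, computes anything, and faces tasks that one classifier can solve. Is anything left of the *stability-plasticity* dilemma? A clairvoyant learner would use a joint solution from the start, so the only remaining handicap is ignorance of future tasks. Measuring its cost requires optimizing over all sequential strategies.

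**State of the art.** Known impossibility results for continual learning rest on memory, computation or task conflict. Exact high-dimensional analyses treat either a prescribed update rule or a problem whose data are all available at once. To our knowledge, neither the capacity of a learner that never forgets nor the optimal trade-off over all sequential learners has been determined.

**Contributions of the paper.**

- Theorem 1 reduces the optimization over all learners to a control problem that does not involve $d$. A message passing algorithm attains its value.
- Theorem 2 determines the best margin compatible with zero forgetting. It drops discontinuously at $T=d$, half of the classical capacity $2d$. The theorem also gives the exact rate of the collapse.
- Theorem 3 shows that the obstruction persists for non-Gaussian and related tasks, and gives the sharp law for learners that forget a little.

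**Outlines.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the results, and Section 5 applies them. The appendix contains complete proofs.

**Notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\Phi$ is the standard normal distribution function. Vector inequalities and the positive and negative parts $x_+,x_-\ge0$ are entrywise. Constants $C,c>0$ depend neither on $d$ nor on the learner. "W.h.p." means with probability tending to one as $d\to\infty$.

## 2 Related works

### 2.1 Continual learning

Requiring that no past loss increase is the principle of GEM (Lopez-Paz & Ranzato, 2017). The forgetting measure used below is adapted from Chaudhry et al. (2018). Knoblauch et al. (2020) and Chen et al. (2022) prove computational and memory lower bounds. Störk (2026) bounds the loss of a shared predictor on conflicting tasks. Evron et al. (2023) analyze sequential max-margin projections, and Mori et al. (2024) optimize training protocols within prescribed learning dynamics. Our lower bounds hold with perfect memory, for every update rule, on jointly solvable tasks.

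### 2.2 Supervised Principal Component Analysis

Tiomoko et al. (2021) optimized SPCA labels for multi-task learning, and Nguyen & Couillet (2023) computed the corresponding Bayes risk. In these works and in Yang et al. (2023), the number of tasks is fixed as $d$ grows. The transition studied here appears when it is proportional to $d$.

### 2.3 On large dimensional analysis

For $\alpha d$ Gaussian patterns known in advance, a positive margin exists w.h.p. if $\alpha<2$ and fails to exist w.h.p. if $\alpha>2$ (Cover, 1965). The best margin $\kappa_G(\alpha)$ solves $\alpha\,\mathbb E(\kappa-\xi)_+^2=1$, with $\xi$ standard normal (Gardner, 1988; Shcherbina & Tirozzi, 2003). The convex Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2015) extends such formulas to many convex problems, recently also with matrix variables (arXiv:2612.44434). These results do not cover decisions that must be taken before part of the data is revealed.

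Our control problem resembles the one used by Montanari & Zhou (2024) to describe the projections of a Gaussian cloud that incremental message passing can reach. Their time variable counts iterations on fixed data. Ours counts arrivals of data, and our lower bound holds for all measurable learners. Studying a Lipschitz algorithm through correlated copies of its input is an idea we take from Huang & Sellke (2022).

## 3 Preliminaries

### 3.1 Continual learning framework

In task $t$, the label $y=\pm1$ is uniform and $x\sim\mathcal N(y\mu_t,I_d)$. A vector $w$ with $\|w\|\le1$ predicts the sign of $w^\top x+\sqrt{1-\|w\|^2}\,\xi$, where $\xi$ is an independent standard normal. Its accuracy on task $t$ is $\Phi(w^\top\mu_t)$, and we call $w^\top\mu_t$ the *margin*. Unit vectors are the ordinary linear classifiers. Allowing the whole ball amounts to adding one uninformative feature.

A *learner* outputs after task $t$ a vector $w_t$ in the unit ball. This is any measurable function of $\mu_1,\dots,\mu_t$ and of a random seed. Such a learner can simulate training samples, so our impossibility results also cover learners that only see samples. We write $a_{t,\tau}=\Phi(w_t^\top\mu_\tau)$ and $T=\lfloor\alpha d\rfloor$.

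The learner *never forgets with margin* $\kappa>0$ if
$$\kappa\le w_\tau^\top\mu_\tau\le w_{\tau+1}^\top\mu_\tau\le\dots\le w_T^\top\mu_\tau\qquad\text{for all }\tau\le T.\tag{1}$$
Let $\kappa_d^\star(\alpha)$ be the supremum of the $\kappa$ for which some learner satisfies (1) with probability at least $1/2$. It is $0$ if there is no such $\kappa$.

### 3.2 Task distributions

The exact formulas are proved in the classical model for capacity questions.

**Assumption 1 (Gaussian tasks)** *The means $\mu_t$ are i.i.d. $\mathcal N(0,I_d)$.*

Theorem 3 needs much less.

**Assumption 2 (Non-degenerate tasks)** *The $\mu_t$ are independent. There is a constant $B$ such that, for every $t$ and every unit vector $v$, the variable $v^\top\mu_t$ has a density bounded by $B$ and $\mathbb E\exp((v^\top\mu_t)^2/B^2)\le2$.*

Assumption 2 allows drifting distributions and a component common to all tasks. It includes streams in which one classifier has margin at least $1$ on every task.

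## 4 Theoretical analysis and optimization framework

### 4.1 Theoretical analysis of the optimal learner

Let the tasks arrive in $K$ sessions $I_1,\dots,I_K$, with $K$ fixed and $|I_k|/d\to\alpha_k>0$. Let $\mathcal F_k$ be generated by the first $k$ sessions. A *policy* is a random matrix $W\in\mathbb R^{d\times K}$ whose $k$-th column is $\mathcal F_k$-measurable and lies in the unit ball. Then $W^\top\mu_i\in\mathbb R^K$ is the history of the margin of task $i$.

Put $\Delta_1=\mathbb E[W|\mathcal F_1]$ and $\Delta_m=\mathbb E[W|\mathcal F_m]-\mathbb E[W|\mathcal F_{m-1}]$. Consider the cost
$$\mathcal L_d(W)=\frac1d\sum_{k}\sum_{i\in I_k}\mathbb E\,\ell_k(W^\top\mu_i)+\sum_m\mathbb E\operatorname{tr}(\Lambda_m\Delta_m^\top\Delta_m),$$
where $\Lambda_m\succeq0$, each $\ell_k$ is convex, and $|\ell_k(h)|\le C(1+\|h\|^2)$. The first term can charge both small margins and drops of margin. With equal $\Lambda_m$, the second covers ridge and weight-movement penalties.

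A *control* consists of two families of $\mathbb R^K$-valued random vectors.

1. Independent $Z_m\sim\mathcal N(0,Q_m)$ for $m\le K$. The first $m-1$ rows and columns of $Q_m$ vanish, and the diagonal entries of $\sum_mQ_m$ are at most $1$.
2. Functions $U_{km}$ of $(Z_1,\dots,Z_m)$ for $k\le m$. They satisfy $\mathbb E[U_{km}|Z_1,\dots,Z_{m-1}]=0$ when $k<m$, and
$$\sum_{k\le m}\alpha_k\,\mathbb E\,U_{km}U_{km}^\top\preceq Q_m\qquad\text{for every }m.\tag{2}$$

The control assigns to session $k$ the margin history $H_k=\sum_{m}Z_m+\sum_{m\ge k}U_{km}$.

**Theorem 1 (Causal Gardner formula)** *Under Assumption 1,*
$$\lim_{d\to\infty}\ \inf_W\mathcal L_d(W)=V:=\min_{\text{controls}}\Big\{\sum_k\alpha_k\,\mathbb E\,\ell_k(H_k)+\sum_m\operatorname{tr}(\Lambda_mQ_m)\Big\}.$$
*For each $\varepsilon>0$, the cost $V+\varepsilon$ is asymptotically attained by a policy that draws a random seed in each session and uses a number of matrix-vector products independent of $d$.*

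The matrix $Q_m$ measures how much the learner revises its plans in session $m$. The revision perturbs every task by the noise $Z_m$, and it provides the budget (2). This one budget pays both for learning the new tasks, through $U_{mm}$, and for protecting the old ones, through $U_{km}$ with $k<m$. Cancelling the noise on all old tasks costs $(\alpha_1+\dots+\alpha_{m-1})Q_m$. After $d$ tasks, that is the entire budget.

### 4.2 Optimal learning without forgetting

Let $\mathcal S_k(\kappa)=\{h\in\mathbb R^K:\kappa\le h_k\le\dots\le h_K\}$. For $K$ equal sessions, $\alpha_k=\alpha/K$, let $\kappa_K(\alpha)$ be the supremum of the $\kappa$ for which some control has $H_k\in\mathcal S_k(\kappa)$ almost surely for all $k$.

For $1<s<2$ and independent standard normals $\xi_1,\xi_2$, define
$$\gamma(s)^2=\sup\Big\{r^2-s\,\mathbb E(h-\bar h-r\xi_2)^2\ :\ r\ge0,\ h\ge0,\ s\,\mathbb E(\bar h-\xi_1)^2\le1\Big\}.\tag{3}$$
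Here $h$ is a square-integrable function of $(\xi_1,\xi_2)$ and $\bar h=\mathbb E[h|\xi_1]$. The function $\gamma$ is non-increasing, and $\sqrt{1-s/2}\le\gamma(s)<\infty$ by Lemma 6.

**Theorem 2 (The price of never forgetting)** *Under Assumption 1, the following holds as $d\to\infty$.*

*(i) If $\alpha<1$, then $\kappa_d^\star(\alpha)\to\kappa(\alpha):=\lim_K\kappa_K(\alpha)$, and for every $K$,*
$$\kappa(\alpha)\le\kappa_K(\alpha)\le\Big(1+\frac{\sqrt{2/K}}{1-\sqrt\alpha}\Big)\kappa(\alpha).$$
*There is an absolute constant $\kappa_0>0$ such that $\kappa(\alpha)\ge\kappa_0$ for all $\alpha<1$.*

*(ii) If $1<\alpha<2$, then*
$$\frac{-\log\kappa_d^\star(\alpha)}{\sqrt d}\longrightarrow I(\alpha):=\frac1{\sqrt{2\pi}}\int_1^\alpha\frac{ds}{\gamma(s)}\in\Big(0,\frac2{\sqrt\pi}\Big).$$

*(iii) If $\alpha>2$, then $\kappa_d^\star(\alpha)=0$ for all large $d$.*

Part (iii) follows from Cover's theorem and is included for completeness. In regime (ii), one fixed classifier has a constant margin on all tasks. Yet the accuracy that can be guaranteed without forgetting is only $1/2+e^{-\Theta(\sqrt d)}$.

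**Proof-sketch.** An update that harms no old task lies in the cone $\mathcal C_t=\{v:v^\top\mu_\tau\ge0\text{ for all }\tau\le t\}$. For $t<d$ this cone contains a subspace, so successive updates can partly cancel. For $t=sd$ with $s>1$ it is pointed, and updates accumulate in a common direction. Correcting one new task then multiplies the weights by $1+1/(\gamma(s)\sqrt{2\pi d})$ on average, where $\gamma(s)$ comes from a two-session case of Theorem 1. Since the final norm is at most $1$, the early margins must have been tiny. Appendix C gives the proof.

### 4.3 On the extension to small forgetting and related tasks

Fix $1<\beta<\alpha$ and put $n=\lfloor\beta d\rfloor$. Define the forgetting at time $t$, its time average, and the plasticity by
$$F_t=\frac1t\sum_{\tau\le t}\Big(\max_{\tau\le l\le t}a_{l,\tau}-a_{t,\tau}\Big),\qquad\mathsf F=\frac1T\sum_{t=n}^T\mathbb EF_t,\qquad\mathsf P=\frac1T\sum_{t=n+1}^T\mathbb E(a_{t,t}-a_{t-1,t}).$$
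Thus $\mathsf P$ measures the accuracy gained on a task by training on it.

**Theorem 3 (On the stability-plasticity dilemma)** *Under Assumption 2, every learner satisfies*
$$\mathsf P\le C\big(\mathsf F^{1/3}+d^{-1/2}\big),\qquad C=C(\alpha,\beta,B).$$
*Under Assumption 1 with $\alpha<2$, for every small $\eta>0$ there are learners with $\mathsf F\le C\eta^3+o(1)$ and $\mathsf P\ge c\eta-o(1)$.*

A learner whose forgetting vanishes therefore stops learning after $d$ tasks. By Theorem 2(i), the inequality fails for every $\beta<1$.

## 5 Applications

### 5.1 The limit of label optimization

Projecting $w_t$ onto the span of $\mu_1,\dots,\mu_t$ preserves the margins of all seen tasks and does not increase the norm. The result has the form $\sum_{\tau\le t}\tilde y_\tau\mu_\tau$, which is an SPCA classifier with labels $\tilde y$. So the parametrization of Yang et al. (2023) loses nothing, and Theorem 2 is the exact limit of label optimization with shared labels. By Theorem 3, no choice of their task weights removes the dilemma beyond $d$ tasks.

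### 5.2 The stability-plasticity frontier

Suppose that every seen task must have margin at least $\kappa$, and that no margin may drop by more than $\eta$. Take $\Lambda_m=0$, and let $\ell_k$ be the squared distance to the convex set
$$\{h:\ h_j\ge\kappa\text{ and }h_l-h_j\le\eta\text{ for all }k\le l\le j\le K\}.$$
By Theorem 1, the pair $(\kappa,\eta)$ is attainable with vanishing mean squared violation exactly when some control keeps every $H_k$ in its set. For $K=1$ and $\kappa>0$, this condition is Gardner's $\alpha\,\mathbb E(\kappa-\xi)_+^2\le1$.

### 5.3 Comparison with classical rules

The pseudo-inverse rule (Personnaz et al., 1985) never forgets, because it holds all margins at one common value. Its margin vanishes as $\alpha\uparrow1$, whereas the optimal margin does not.

| Margin without forgetting | $\alpha<1$ | $1<\alpha<2$ |
|---|---|---|
| Clairvoyant learner | $\kappa_G(\alpha)$ | $\kappa_G(\alpha)>0$ |
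| Pseudo-inverse rule | $\sqrt{(1-\alpha)/\alpha}$ | none |
| Best sequential learner | $\kappa(\alpha)\ge\kappa_0$ | $e^{-(I(\alpha)+o(1))\sqrt d}$ |

## 6 Concluding remarks

For a shared linear classifier, the stability-plasticity dilemma survives perfect memory, perfect optimization and compatible tasks. Ignorance of the future alone halves the capacity.

Our constructions use the exact task means, and the constant $\kappa_0$ is not optimized. A closed form for $\kappa(\alpha)$, the width of the transition at $T=d$, and the case of trained nonlinear features remain open.

---

## APPENDIX

Section A proves Theorem 1. Section B gives two geometric lemmas. Sections C and D prove Theorems 2 and 3. Throughout, $M_t$ is the matrix with rows $\mu_1^\top,\dots,\mu_t^\top$, and $M$ is the matrix of all tasks. We freely use Gaussian concentration, the Gaussian Poincaré inequality, and the standard bounds on extreme singular values of Gaussian matrices.

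## A DERIVATION OF THEOREM 1

### A.1 Reductions

*Extra randomness does not help a control.* Suppose that the $U_{km}$ live on a larger probability space, that $(Z_l)_{l>m}$ is independent of $(Z_l,U_{kl})_{l\le m}$ for $m\ge k$, and that the centering and budget conditions hold. Then $\mathbb E[U_{km}|Z_1,\dots,Z_K]$ depends only on $Z_1,\dots,Z_m$. By Jensen's inequality, these conditional expectations form a control of no larger cost.

**Lemma 1 (Compactness)** *Every sequence of controls has a subsequence and a limit control such that the $Q_m$ converge and $\mathbb E\ell(H_k)$ is at most the corresponding limit inferior, for every convex $\ell$ of at most quadratic growth.*

*Proof.* Write $Z_m=Q_m^{1/2}\xi_m$ with fixed standard Gaussian vectors $\xi_m$. Extract limits of the $Q_m$ and weak $L^2$ limits of the $U_{km}$. Measurability and centering are weakly closed conditions. Convex integral functionals, including the quadratic forms in (2), are weakly lower semicontinuous. Finally, remove any extra randomness. ∎

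In particular, the minimum defining $V$ is attained. Replacing $\ell_k$ by its Moreau envelope with parameter $\varepsilon$ changes it by at most $C\varepsilon(1+\|h\|^2)$. This changes both problems by $O(\varepsilon)$, so we may assume that $\nabla\ell_k$ is Lipschitz.

### A.2 No policy does better than $V$

Let $\mathbb E_i$ denote integration over $\mu_i$ alone, and let $\partial_{ia}=\partial/\partial M_{ia}$. For $x=x(M)\in\mathbb R^d$, put $\operatorname{div}_ix=\sum_a\partial_{ia}x_a$.

**Lemma 2** *Let $x$ be Lipschitz and $\mathcal E=\mathbb E\|\nabla x\|^2$. Then*
$$\sum_i\mathbb E(\operatorname{div}_ix)^2\le d\,\mathbb E\|x\|^2+\mathcal E,\qquad\sum_i\mathbb E\big(\mu_i^\top x-\mu_i^\top\mathbb E_ix-\operatorname{div}_ix\big)^2\le2\mathcal E.$$

*Proof.* For a vector field $y$ of a standard Gaussian vector $g$, integration by parts gives
$$\mathbb E(g^\top y-\operatorname{div}y)^2=\mathbb E\|y\|^2+\mathbb E\operatorname{tr}\big((\nabla y)^2\big)\le\mathbb E\|y\|^2+\mathbb E\|\nabla y\|^2.\tag{4}$$
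Apply (4) in the variable $\mu_i$ to $y=x-\mathbb E_ix$. Poincaré's inequality and summation over $i$ give the second claim.

The operator $Ax=(\operatorname{div}_ix)_i$ maps the Hermite chaos of degree $p$ into that of degree $p-1$. Its adjoint is $(A^*f)_a=\sum_i(M_{ia}f_i-\partial_{ia}f_i)$. Apply (4) to each of the $d$ columns of $M$. For $f$ in the chaos of degree $p-1$, this gives
$$\mathbb E\|A^*f\|^2\le d\,\mathbb E\|f\|^2+\mathbb E\|\nabla f\|^2=(d+p-1)\,\mathbb E\|f\|^2.$$
Hence $\|A\|^2\le d+p$ on the chaos of degree $p$. Summing over the orthogonal components $x_p$ of $x$, and using $\mathcal E=\sum_pp\,\mathbb E\|x_p\|^2$, proves the first claim. ∎

**Step 1: Lipschitz policies are nearly optimal.** Form $\hat M$ by projecting each session block of $M$, in Frobenius norm, onto the operator-norm ball of radius $C\sqrt d$. This map is 1-Lipschitz. For large $C$, replacing $M$ by $\hat M$ in the cost changes it by $o(1)$, uniformly over policies.

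The modified cost is convex on the Hilbert space of adapted square-integrable matrices. Its gradient is obtained by applying $\mathbb E[\,\cdot\,|\mathcal F_k]$ to column $k$ of
$$d^{-1}\hat M^\top\nabla\ell(\hat MW)+2\sum_m\Delta_m\Lambda_m,$$
where $\nabla\ell$ acts row by row. The gradient is $C$-Lipschitz in $W$, and the set of policies has diameter at most $2\sqrt K$. So $N$ steps of projected gradient descent from $0$ give a policy that is optimal up to $C/N+o(1)$.

The projection acts column by column onto the unit ball. Both it and conditional expectation preserve Lipschitz bounds with respect to $M$. Also $\|\hat M\|_{\rm op}$ and $\|\nabla\ell(\hat MW)\|$ are at most $C\sqrt d$. By induction, the $N$-th iterate is a $C_N/\sqrt d$-Lipschitz function of $M$. It therefore suffices to prove $\liminf\mathcal L_d(W)\ge V$ for such policies, with $N$ fixed. We work along a subsequence that attains the limit inferior.

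**Step 2: decomposition of the margins.** Each $\Delta_m$ is bounded and $C/\sqrt d$-Lipschitz. Its Jacobian has rank at most $Kd$, so $\mathbb E\|\nabla\Delta_m\|^2\le C$. The entries of $\Delta_m^\top\Delta_l$ have variance $O(1/d)$, and mean zero if $m\ne l$. Along a further subsequence,
$$\Delta_m^\top\Delta_l\to\mathbf 1_{m=l}\,Q_m\quad\text{in }L^2.$$
The first $m-1$ columns of $\Delta_m$ vanish, and $\sum_mQ_m=\lim\mathbb EW^\top W$. So the $Q_m$ are admissible.

Put $z_{im}=(\mathbb E_i\Delta_m)^\top\mu_i$ and $u_{im}=\operatorname{div}_i\Delta_m$, with the divergence taken column by column. For $i\in I_k$, we have $u_{im}=0$ if $m<k$. If $m>k$, then
$$\mathbb E[u_{im}|\mathcal F_{m-1}]=\operatorname{div}_i\mathbb E[\Delta_m|\mathcal F_{m-1}]=0.\tag{5}$$
Lemma 2, applied to linear combinations of the columns, gives
$$\frac1d\sum_i\mathbb E\,u_{im}u_{im}^\top\preceq Q_m+o(1)I,\qquad\frac1d\sum_i\mathbb E\Big\|W^\top\mu_i-\sum_m(z_{im}+u_{im})\Big\|^2\to0.\tag{6}$$

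**Step 3: the limit is a control.** Choose $i$ uniformly in $I_k$. Given the other rows, $(z_{im})_m$ is centered Gaussian with covariance blocks $(\mathbb E_i\Delta_m)^\top\mathbb E_i\Delta_l$. Poincaré's inequality gives $\sum_i\mathbb E\|\Delta_m-\mathbb E_i\Delta_m\|^2\le C$. Thus $(z_{im})_m$ converges in law to independent vectors $Z_m\sim\mathcal N(0,Q_m)$.

Fix $m\ge k$. Redraw the sessions after $m$, and mark the resulting quantities by primes. For $l,l'>m$, the matrix $\Delta_l^\top\Delta'_{l'}$ has mean zero and entries of variance $O(1/d)$. By the preceding argument, $z_{i,>m}$ and $z'_{i,>m}$ converge jointly to independent copies of $Z_{>m}$. For bounded continuous $\psi$, it follows that
$$\mathbb E\big(\mathbb E[\psi(z_{i,>m})|\mathcal F_m,i]\big)^2=\mathbb E\,\psi(z_{i,>m})\psi(z'_{i,>m})\to\big(\mathbb E\psi(Z_{>m})\big)^2.$$
So this conditional expectation tends in $L^2$ to the constant $\mathbb E\psi(Z_{>m})$.

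By (6), $(z_{im},u_{im})_m$ has bounded second moments. Let $(Z_m,U_{km})_m$ be a subsequential limit in law. For $m\ge k$, the variables $(z_{il},u_{il})_{l\le m}$ are determined by $\mathcal F_m$ and $i$. Hence $Z_{>m}$ is independent of $(Z_l,U_{kl})_{l\le m}$. The centering (5) passes to the limit by uniform integrability, and (6) gives (2) by Fatou's lemma.

Each $\ell_k$ is bounded below by an affine function, so Fatou's lemma also applies to the cost. After removing extra randomness, we have a control of cost at most $\liminf\mathcal L_d(W)$. ∎

### A.3 Every control can be realized

We use the following case of state evolution. See Javanmard & Montanari (2013, Theorem 1 and Section 3), and G. Yang (2020, Theorem 2.10 and Appendix F) for a version without rank conditions.

**Lemma 3 (State evolution)** *Let $Z\sim\mathcal N(0,Q)$ in $\mathbb R^q$. Let $f_k:\mathbb R^q\to\mathbb R^q$ be smooth and Lipschitz, with $S:=\sum_k\alpha_k\mathbb Ef_k(Z)f_k(Z)^\top\preceq Q$. Put $D=\sum_k\alpha_k\mathbb E\nabla f_k(Z)$. Let $X^0,\Xi^0,\Xi^1,\dots\in\mathbb R^{d\times q}$ be independent of each other and of $M$, with i.i.d. rows of law $\mathcal N(0,Q/d)$ for $X^0$ and $\mathcal N(0,(Q-S)/d)$ for $\Xi^t$. With $R^{-1}=0$, define*
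$$Y^t=MX^t-R^{t-1},\qquad R^t=f(Y^t),\qquad X^{t+1}=d^{-1}M^\top R^t-X^tD^\top+\Xi^t,$$
*where $f$ applies $f_k$ to the rows in $I_k$. For fixed $t$, in probability, $(X^t)^\top X^t\to Q$, and the average of $\psi$ over the rows of $Y^t$ in $I_k$ tends to $\mathbb E\psi(Z)$. Here $\psi$ is any continuous function of at most quadratic growth.*

The norms of the iterates are bounded by polynomials in $\|M\|_{\rm op}/\sqrt d$ and the norms of the seeds, after dividing $Y^t$ and $R^t$ by $\sqrt d$. These limits therefore also hold in expectation.

Fix a control. By (2), $U_{km}$ takes values in the range of $Q_m$. Approximate it in $L^2$ by a smooth compactly supported function with values in that range, recenter it if $k<m$, and multiply by $1-\varepsilon$. A close enough approximation preserves (2). We may thus assume that the $U_{km}$ are smooth and Lipschitz.

Apply Lemma 3 with $K$ blocks of size $K$, with $Q=\operatorname{diag}(Q_1,\dots,Q_K)$ and $f_k=(0,\dots,0,U_{kk},\dots,U_{kK})$. The centering makes $S$ block diagonal, so (2) gives $S\preceq Q$. Draw block $m$ of all seeds in session $m$, and include it in $\mathcal F_m$.

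*Adaptedness.* The matrix $D$ is block lower triangular, and block $m$ of $R^t$ vanishes on the sessions after $m$. By induction, block $X_m^t$ is $\mathcal F_m$-measurable and its first $m-1$ columns vanish. Hence
$$W=\frac1N\sum_{t<N}\sum_mX_m^t$$
is adapted. Its columns have norm at most $1+o(1)$ in probability, so projecting them onto the unit ball changes the cost by $o(1)$.

*Margins.* The iteration need not converge, because its memory term telescopes:
$$MW=\frac1N\sum_{t<N}\sum_m(Y_m^t+R_m^t)-\frac1N\sum_mR_m^{N-1}.$$
For each $t$, the rows of $\sum_m(Y^t_m+R^t_m)$ in $I_k$ have the law of $H_k$ as their limiting empirical law. By convexity, the first part of the cost is at most $\sum_k\alpha_k\mathbb E\ell_k(H_k)+O(1/N)+o(1)$.

*Penalties.* Fix $m$, and run a second copy with the sessions and seeds after $m$ redrawn. The two copies together form one iteration of Lemma 3, in which the later blocks and sessions are duplicated. Its matrix $S$ is still block diagonal. Indeed, for $k\le m<l,l'$, the variables $U_{kl}$ and $U'_{kl'}$ are independent and centered given $Z_{\le m}$. Thus, for $l>m$,
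$$\mathbb E\|\mathbb E[X_l^t|\mathcal F_m]\|^2=\mathbb E\operatorname{tr}\big((X_l^t)^\top(X_l^t)'\big)\to0.$$
It follows that $\Delta_m=N^{-1}\sum_{t<N}X_m^t+o(1)$ in $L^2$. By convexity, the penalty is at most $\sum_m\operatorname{tr}(\Lambda_mQ_m)+o(1)$.

Averaging $W$ over the seeds gives a deterministic policy of no larger cost. Taking $N$ large completes the proof of Theorem 1. ∎

## B TWO GEOMETRIC LEMMAS

**Lemma 4** *Under Assumption 1, let $s<2$ and $L>(1-\sqrt{s/2})^{-1}$. W.h.p., for every $t\le sd$ and every $b\in\mathbb R^t$, there is $v$ with $M_tv\ge b$ and $\|v\|\le L\|b\|/\sqrt d$.*

*Proof.* It suffices to take $t=\lfloor sd\rfloor$. For a closed set $\mathcal Y$ of unit vectors, Gordon's inequality states that
$$\mathbb E\min_{y\in\mathcal Y}\|M_t^\top y\|\ge\mathbb E\|g\|-\mathbb E\max_{y\in\mathcal Y}\xi^\top y,$$
where $g\in\mathbb R^d$ and $\xi\in\mathbb R^t$ are standard Gaussian. For the nonnegative unit vectors, the last expectation is at most $\mathbb E\|\xi_+\|\le\sqrt{t/2}$. By concentration, w.h.p. $\|M_t^\top y\|\ge\sqrt d\,\|y\|/L$ for all $y\ge0$.

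Put $\rho=L\|b\|/\sqrt d$. With $y$ ranging over the simplex, the minimax theorem gives
$$\max_{\|v\|\le\rho}\min_yy^\top(M_tv-b)=\min_y\big(\rho\|M_t^\top y\|-y^\top b\big)\ge0.\qquad∎$$

**Lemma 5** *Under Assumption 2, let $1<\beta<\alpha$ and $n=\lfloor\beta d\rfloor$. With probability at least $1-Ce^{-d}$, we have $\|M\|_{\rm op}\le C_1\sqrt d$ and, for all $w,w'$ in the unit ball,*
$$\frac1d\sum_{\tau\le n}\big|\Phi(w^\top\mu_\tau)-\Phi(w'^\top\mu_\tau)\big|\ge c\|w-w'\|.$$
*On this event there is a vector $q$, depending only on $M_n$, with $\|q\|\le C$ and $\|v\|\le q^\top v$ for all $v\in\mathcal C_n$.*

*Proof.* For a unit vector $v$, we have $\mathbb E\exp(\|Mv\|^2/B^2)\le2^T$. A union bound over a $1/2$-net gives the operator norm bound.

Let $\delta=(\beta-1)/5$, and take a net of the sphere with mesh $\theta\sqrt\delta/C_1$. The probability that some net point $v'$ has at least $(1+\delta)d$ indices $\tau\le n$ with $|v'^\top\mu_\tau|\le2\theta$ is at most
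$$\Big(\frac{3C_1}{\theta\sqrt\delta}\Big)^d\,2^n\,(4B\theta)^{(1+\delta)d}.$$
This is at most $e^{-d}$ for a small constant $\theta$. Moving from a unit vector $v$ to its nearest net point changes at most $\delta d$ margins by more than $\theta$. So every unit $v$ has at most $(1+2\delta)d$ indices with $|v^\top\mu_\tau|\le\theta$.

Let $v$ be the direction of $w-w'$. At most $\delta d$ further indices have $|w^\top\mu_\tau|$ or $|w'^\top\mu_\tau|$ above $R=C_1\sqrt{2/\delta}$. For large $d$, at least $\delta d$ indices remain, and each contributes at least $\Phi'(R)\theta\|w-w'\|$ to the sum.

Taking $w'=0$ shows that $d^{-1}\sum_{\tau\le n}|v^\top\mu_\tau|\ge c\|v\|$ for all $v$. Hence $q=(cd)^{-1}\sum_{\tau\le n}\mu_\tau$ has the required properties. ∎

## C DERIVATION OF THEOREM 2

In each construction below, the weights are finally divided by a deterministic constant that bounds their norms w.h.p. They are projected onto the unit ball if that bound fails.

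### C.1 The regime $\alpha<1$

Use $K$ equal sessions, with $\ell_k=\operatorname{dist}(\cdot,\mathcal S_k(\kappa))^2$ and $\Lambda_m=0$.

**Upper bound.** Suppose that (1) holds with probability at least $1/2$ for infinitely many $d$. Fix a seed for which this is still true, and let $\mathcal A$ be the set of matrices on which the learner succeeds.

We use Talagrand's inequality in its triangular form (Talagrand, 1996; Bogachev et al., 2005). The increasing triangular map from the standard Gaussian law to a law $\nu$ has mean squared displacement at most twice the relative entropy of $\nu$. Take for $\nu$ the Gaussian law conditioned on $\mathcal A$. We obtain $M'\in\mathcal A$ with $\mathbb E\|M-M'\|^2\le2\log2$, such that $M'_t$ is a function of $M_t$ for every $t$.

Run the learner on $M'$ and record its weights at the ends of the sessions. This is a policy for $M$, of cost at most $2K\log2/d$. By Theorem 1, $V=0$. Since $V$ is attained, $\kappa\le\kappa_K(\alpha)$. Thus $\limsup\kappa_d^\star\le\kappa_K$.

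**Lower bound.** Take $0<\kappa<\kappa_K$. In a feasible control, the last coordinate of $\mathbb EH_k=\mathbb EU_{kk}$ is at least $\kappa$. Then (2) gives $\alpha_k\kappa^2\le(Q_k)_{KK}$, and summing gives $\alpha\kappa^2\le1$.

Theorem 1 provides policies of cost $o(1)$. Write $h_i=W^\top\mu_i$. For $i\in I_k$ and $j\ge k$, put $\tilde h_{ij}=\max(\kappa,h_{ik},\dots,h_{ij})$. This is $\mathcal F_j$-measurable, and $|\tilde h_{ij}-h_{ij}|\le2\operatorname{dist}(h_i,\mathcal S_k(\kappa))$.

The smallest singular value of $M$ is w.h.p. at least $(1-\sqrt\alpha-o(1))\sqrt d$. So a minimum-norm correction of size $o(1)$ in probability turns column $j$ into a vector $\tilde w_j$ with margins exactly $\tilde h_{ij}$ on all seen tasks. Put $\tilde w_0=0$, and output $\tilde w_j$ at the end of session $j$.

At earlier times in session $j$, add to $\tilde w_{j-1}$ the minimum-norm vector that preserves the margins of the previous sessions and sets those of the newly seen tasks to $\kappa$. Since $\tilde w_{j-1}$ is independent of session $j$, this vector has norm w.h.p. at most
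$$\frac{\sqrt{(\alpha/K)(1+\kappa^2)}}{1-\sqrt\alpha}+o(1)\le\frac{\sqrt{2/K}}{1-\sqrt\alpha}+o(1).$$
The resulting path satisfies (1). Rescaling gives
$$\liminf\kappa_d^\star\ge\kappa_K\Big/\Big(1+\frac{\sqrt{2/K}}{1-\sqrt\alpha}\Big).$$
Together with the upper bound, this proves that both limits exist, are equal, and obey the stated inequalities.

**The margin does not vanish as $\alpha\uparrow1$.** Now let session $j$ end at time $\lfloor(1-2^{-j})d\rfloor$. For fixed $\alpha<1$, finitely many sessions suffice. Start from $0$ and aim at margin $1$.

Let $w$ be the vector at the start of session $j$, and let $b=(1-w^\top\mu_i)_{i\in I_j}$. W.h.p., $\|b\|\le(1+o(1))\sqrt{2^{-j}d}\,(1+\|w\|)$.

During the session, use the minimum-norm correction that preserves old margins and sets new ones to $1$. On the orthogonal complement of the old means, the new means form a Gaussian matrix of size about $2^{-j}d\times2^{1-j}d$. Its smallest singular value is $(\sqrt2-1+o(1))\sqrt{2^{-j}d}$. So the correction has norm at most $3(1+\|w\|)$.

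At the end of the session, discard this correction. Add instead the vector given by Lemma 4, with $s=1$, for $b$ padded with zeros. No margin decreases, and this vector has norm at most $4\cdot2^{-j/2}(1+\|w\|)$.

At every session end, $1+\|w\|$ is therefore at most $P=\prod_{j\ge1}(1+4\cdot2^{-j/2})<\infty$. All outputs have norm at most $4P$, so we can take $\kappa_0=1/(4P)$. ∎

### C.2 The cost of one harmless update

Let $\mathcal C$ be a closed convex cone with projection $\Pi_{\mathcal C}$. Let $\bar g\sim\mathcal N(0,I_d/d)$ and $0<\lambda\le1$. Define $\varphi=\varphi_\lambda(\mathcal C)\ge0$ by
$$\frac{\varphi^2}2=\max_{v(\bar g)\in\mathcal C}\Big\{\mathbb E\,\bar g^\top v-\frac\lambda2\mathbb E\|v\|^2-\frac12\|\mathbb Ev\|^2\Big\}.\tag{7}$$
The objective is strongly concave on $L^2$. Write $p=\mathbb Ev$ for the mean of its maximizer. The first-order condition and stationarity under scaling give
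$$v(\bar g)=\lambda^{-1}\Pi_{\mathcal C}(\bar g-p),\qquad\mathbb E\,\bar g^\top v=\lambda\mathbb E\|v\|^2+\|p\|^2=\varphi^2.\tag{8}$$
In particular, $\|p\|\le\varphi\le\lambda^{-1/2}$. Also, $\varphi_\lambda(\mathcal C_t)$ is non-increasing in $t$.

**Lemma 6** *For $1<s<2$, $\varphi_\lambda(\mathcal C_{\lfloor sd\rfloor})$ converges in probability to a constant $\gamma_\lambda(s)$, and $\gamma_\lambda(s)\uparrow\gamma(s)$ as $\lambda\downarrow0$. Moreover $\sqrt{1-s/2}\le\gamma(s)<\infty$.*

*Proof.* Let $t=\lfloor sd\rfloor$ and $R=3\lambda^{-3/2}$. In (7), replace the cone constraint by the constraint $\|v\|\le R$ and the penalty $(A/d)\,\mathbb E\|(M_tv)_-\|^2$. Call the new value $\Psi_A(M_t)$.

The maximizer (8) has norm at most $R$ when $\|\bar g\|\le2$. Hence $\varphi^2/2\le\Psi_A+o(1)$. Conversely, the penalized maximizer has penalty at most $R$. Lemma 4 with $b=(M_tv)_-$ moves it into $\mathcal C_t$ at $L^2$ distance at most $L\sqrt{R/A}$. So $\varphi^2/2\ge\Psi_A-C_\lambda A^{-1/2}$ w.h.p., for $A\ge1$.

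The function $\Psi_A$ is bounded, and it is $C/\sqrt d$-Lipschitz on $\{\|M_t\|_{\rm op}\le3\sqrt d\}$. It therefore concentrates around its mean.

Theorem 1 computes this mean. Use two sessions, of sizes $t$ and $d$. Let $\bar g$ be the average of the means in the second session, and let $v/R$ be the second column of $W$. Take
$$\ell_1(h)=AR^2(h_2)_-^2,\quad\ell_2(h)=-Rh_2,\quad\Lambda_1=\tfrac{1+\lambda}2R^2e_2e_2^\top,\quad\Lambda_2=\tfrac\lambda2R^2e_2e_2^\top.$$
By Jensen's inequality, $v$ may be taken to depend on the second session only through $\bar g$. So $\inf_W\mathcal L_d=-\mathbb E\Psi_A$.

Only the second coordinates of a control matter. After multiplying by $R$, write them as $Z_1=a\xi_1$, $Z_2=r\xi_2$, $H_1=h$ and $\mathbb EU_{22}=G$, with $a,r\ge0$. It is best to take $U_{22}$ constant, and (2) becomes
$$s\,\mathbb E(\bar h-a\xi_1)^2\le a^2,\qquad G^2+s\,\mathbb E(h-\bar h-r\xi_2)^2\le r^2.\tag{9}$$
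Let $A\to\infty$ and use Lemma 1. We obtain the claimed convergence, with
$$\frac{\gamma_\lambda(s)^2}2=\max\Big\{G-\frac\lambda2(a^2+r^2)-\frac{a^2}2\ :\ h\ge0\text{ and (9) holds}\Big\}.$$
The constraint $a^2+r^2\le R^2$ can be dropped, because $G\le r$ and a nonnegative objective force $\sqrt{a^2+r^2}\le2/\lambda$.

The constraints (9) are homogeneous. If $a=0$, they force $h=0$, and then $G=r=0$ because $s>1$. If $a>0$, the supremum of $G$ is $a\gamma(s)$. Hence $\sup_\lambda\gamma_\lambda^2/2=\sup_a(a\gamma-a^2/2)=\gamma^2/2$.

Suppose that $\gamma(s)=\infty$. Then (9) has solutions with $h\ge0$, $a=1$ and $r\to\infty$. The variables $(h-\bar h)/r$ are bounded in $L^2$. They tend to $0$ in $L^1$, since $\mathbb Eh\le1$, and hence weakly in $L^2$. The second inequality in (9) then gives $s\le1$, a contradiction.

Finally, take $a^2+r^2=1$, $z=a\xi_1+r\xi_2$ and $h=z_+=z+z_-$. The continuous function $s\,\mathbb E(\mathbb E[z_-|\xi_1])^2-a^2$ is positive at $a=0$ and negative at $a=1$. At one of its zeros, (9) holds with $G^2=r^2-(s/2-a^2)=1-s/2$. So $\gamma(s)\ge G/a\ge\sqrt{1-s/2}$. ∎

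Integrating the bounds of Lemma 6 gives $0<I(\alpha)<2/\sqrt\pi$.

### C.3 The regime $1<\alpha<2$: no learner does better

Fix a grid $1<s_0<\dots<s_J=\alpha$ and put $t_j=\lfloor s_jd\rfloor$. Let $q$ be given by Lemma 5 with $\beta=s_0$. Fix $\varepsilon\in(0,1)$, and choose $\lambda$ so that $\sqrt\lambda(\gamma(s_0)+1)\le\varepsilon/2$.

Consider the times $t_j\le t<t_{j+1}$. Let $p$ and $\varphi$ belong to the cone $\mathcal C=\mathcal C_{t_j}$. W.h.p., $\varphi\le\gamma(s_j)+\varepsilon$. By (8), the conditional mean of $\|\Pi_{\mathcal C}(\bar g-p)\|$ is then at most $\sqrt\lambda\varphi\le\varepsilon/2$. This norm exceeds $\varepsilon$ with conditional probability at most $e^{-\varepsilon^2d/8}$. Outside that event,
$$\bar g^\top v\le p^\top v+\varepsilon\|v\|\le(p+\varepsilon q)^\top v\qquad\text{for all }v\in\mathcal C.\tag{10}$$
W.h.p., (10) holds for $\bar g=\mu_{t+1}/\sqrt d$ at all the times considered.

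For each fixed $v\in\mathcal C$, some $\bar g$ satisfying (10) has $\bar g^\top v\ge0$. Thus $(p+\varepsilon q)^\top v\ge0$. The vector $u=p+2\varepsilon q$ therefore satisfies
$$u^\top v\ge\varepsilon\|v\|\ \text{ on }\mathcal C,\qquad\|u\|\le\Gamma_j:=\gamma(s_j)+C\varepsilon,$$
where $C$ does not depend on $\varepsilon$.

Let $\zeta_t=(\mu_{t+1}^\top w_t)_-/\|w_t\|$, using a fixed unit vector in place of $w_t$ if $w_t=0$. For every learner, the $\zeta_t$ are i.i.d. negative parts of standard normals, with mean $1/\sqrt{2\pi}$.

If (1) holds, then $w_t$ and $w_{t+1}-w_t$ lie in $\mathcal C$, and $\mu_{t+1}^\top w_{t+1}\ge0$. By (10) and the positivity of $u$ on $\mathcal C$,
$$u^\top(w_{t+1}-w_t)\ge\frac{\zeta_t\|w_t\|}{\sqrt d}\ge\frac{\zeta_t}{\Gamma_j\sqrt d}\,u^\top w_t.$$
Consequently,
$$\|w_{t_{j+1}}\|\ge\frac\varepsilon{\Gamma_j}\,\|w_{t_j}\|\prod_{t_j\le t<t_{j+1}}\Big(1+\frac{\zeta_t}{\Gamma_j\sqrt d}\Big).$$
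Multiply over $j$, and use $\|w_T\|\le1$ and $\|w_{t_0}\|\ge\kappa/\|\mu_1\|$. By the law of large numbers, outside an event whose probability is $o(1)$ uniformly over learners, (1) implies
$$\frac{-\log\kappa}{\sqrt d}\ge\frac1{\sqrt{2\pi}}\sum_j\frac{s_{j+1}-s_j}{\Gamma_j}-o(1).$$
Let $\varepsilon\to0$, then refine the grid and let $s_0\downarrow1$. Since $1/\gamma$ is monotone and bounded, the right side tends to $I(\alpha)$. ∎

### C.4 The regime $1<\alpha<2$: a matching learner

Fix a small $\varepsilon$ and a grid $1+\varepsilon=s_0<\dots<s_J=\alpha$. Choose $\lambda$ so that $\gamma_\lambda(s_j)\ge(1-\varepsilon)\gamma(s_j)$ for all $j$.

Up to time $t_*=\lfloor(1-\varepsilon)d\rfloor$, let $w_t$ be the minimum-norm vector with all seen margins equal to $1$. Its norm is w.h.p. at most $C_\varepsilon$. For $t\ge t_*$, let $v_t,p_t,\varphi_t$ be given by (8) for the cone $\mathcal C_t$. Put $\bar g=\mu_{t+1}/\sqrt d$ and
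$$w_{t+1}=w_t+\frac{b_t\,v_t(\bar g)}{(1-\varepsilon)\varphi_t^2\sqrt d},\qquad b_t=(1-\mu_{t+1}^\top w_t)_+.$$
Stop updating if $\varphi_t<\gamma_\lambda(\alpha)/2$. W.h.p. this never happens.

*The learner never forgets.* Every update lies in $\mathcal C_t$. The function $\bar g^\top v_t(\bar g)$ has conditional mean $\varphi_t^2$, and its gradient in $\bar g$ is bounded by $C(1+\|\bar g\|)$. It is therefore at least $(1-\varepsilon)\varphi_t^2$, except with probability $Ce^{-cd}$. So w.h.p. every task receives margin at least $1$ on arrival.

*Growth of the norm.* Condition on the first $t$ tasks. The factor $b_t$ depends only on the component $\xi$ of $\mu_{t+1}$ along $w_t$, and $\mathbb Eb_t\le1+\|w_t\|/\sqrt{2\pi}$. Since $v_t$ is $1/\lambda$-Lipschitz,
$$\|\mathbb E[v_t|\xi]-p_t\|\le\frac{|\xi|+1}{\lambda\sqrt d}.$$
It follows that
$$\|\mathbb E\,b_tv_t\|\le\varphi_t\Big(1+\frac{\|w_t\|}{\sqrt{2\pi}}\Big)+\frac{C(1+\|w_t\|)}{\sqrt d},\qquad\mathbb E\|b_tv_t\|^2\le C(1+\|w_t\|^2).$$
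With $\rho_t=d+\|w_t\|^2$, these bounds give
$$\mathbb E[\rho_{t+1}|M_t]\le\rho_t\exp\Big(\frac2{(1-\varepsilon)\varphi_t\sqrt{2\pi d}}+\frac Cd\Big).$$
Dividing $\rho_t$ by the product of the earlier exponential factors yields a nonnegative supermartingale. By its maximal inequality, w.h.p.
$$\log\max_{t\le T}\|w_t\|\le\frac1{(1-\varepsilon)\sqrt{2\pi d}}\sum_{t_*\le t<T}\frac1{\varphi_t}+O(\log d).$$
By Lemma 6 and the monotonicity of $\varphi_t$, the sum is w.h.p. at most
$$\frac d{1-\varepsilon}\Big(\frac{2\varepsilon}{\gamma(\alpha)}+\sum_j\frac{s_{j+1}-s_j}{\gamma(s_{j+1})}+o(1)\Big).$$
Rescale the weights, refine the grid, and let $\varepsilon\to0$. This gives $\limsup(-\log\kappa_d^\star)/\sqrt d\le I(\alpha)$ and completes the proof of Theorem 2. ∎

## D DERIVATION OF THEOREM 3

### D.1 The bound for all learners

Let $A_t=d^{-1}\sum_{\tau\le n}\max_{\tau\le l\le t}a_{l,\tau}$ for $t\ge n$. This is non-decreasing in $t$ and lies in $[0,\beta]$. Each accuracy equals its running maximum minus the amount forgotten. On the event of Lemma 5, for $n\le t\le t'\le T$, we therefore have
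$$\|w_{t'}-w_t\|\le C\,(A_{t'}-A_t+F_t+F_{t'}).\tag{11}$$
The complement of that event contributes $O(e^{-d})$ to the bounds below.

Fix an integer $1\le m\le T-n$ and put $K=T/m$. The times $n,\dots,T$ split into $m$ progressions of step $m$. One of them, $t_0<\dots<t_J$, satisfies $\sum_j\mathbb EF_{t_j}\le K\mathsf F$. Tasks outside $(t_0,t_J]$ contribute at most $2/K$ to $\mathsf P$. For $t_{j-1}<t\le t_j$, write
$$a_{t,t}-a_{t-1,t}=(a_{t,t}-a_{t_j,t})+(a_{t_j,t}-a_{t_{j-1},t})+(a_{t_{j-1},t}-a_{t-1,t}).$$

- Over one block, the first terms sum to at most $TF_{t_j}$. Their total contribution to $\mathsf P$ is at most $K\mathsf F$.
- Over one block, the second terms sum to at most $\sqrt m\,\|M\|_{\rm op}\|w_{t_j}-w_{t_{j-1}}\|$. By (11), their total contribution is at most $CK^{-1/2}(1+K\mathsf F)$.
- The vector $\mu_t$ is independent of $(w_{t-1},w_{t_{j-1}})$, so the third term has mean at most $C\,\mathbb E\|w_{t-1}-w_{t_{j-1}}\|$. By (11), the total contribution is at most $C(1/K+\mathsf F)$.

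Hence $\mathsf P\le C(K\mathsf F+K^{-1/2})$. This also holds trivially when $T-n<m\le T$. Choosing $m=\max(1,\lceil T\mathsf F^{2/3}\rceil)$ proves the bound. ∎

### D.2 Sharpness of the exponent

Use $K=\lfloor c/\eta^2\rfloor$ equal sessions, and put $w^{(0)}=0$. After session $j$, apply Lemma 4 with $b$ equal to $\eta$ on that session and to $0$ on earlier tasks. Add the resulting vector to $w^{(j-1)}$ to obtain $w^{(j)}$.

Each update has norm at most $(1+o(1))L\eta\sqrt{\alpha/K}$. For small $c$, all the $w^{(j)}$ therefore have norm at most $1/2$ w.h.p. At time $t$ in session $j$, output
$$w_t=w^{(j-1)}+\eta\,\mu_t/\|\mu_t\|^2.$$
The last term raises the margin of task $t$ by $\eta$. It changes all other margins by $o(1)$, uniformly and w.h.p.

Since $w^{(j-1)}$ is independent of $\mu_t$, we have $\mathbb Ea_{t,t}\ge1/2+c\eta-o(1)$. By symmetry, $\mathbb Ea_{t-1,t}=1/2$. Thus $\mathsf P\ge c\eta-o(1)$.

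The update at the end of a session restores the gain $\eta$ for all its tasks, and later updates never lower their margins. Up to $o(1)$, only tasks of the current session are below their best accuracy, and each is below it by at most $\eta$. For $t\ge n$, this gives $\mathbb EF_t\le C\eta/K+o(1)\le C\eta^3+o(1)$. ∎
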